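# The Exact Minimax Error of Black-Box Primal Recovery from Approximate Dual Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how accurately a convex problem can be solved through a black-box solver for Lagrangian duals. The objective is $G$-Lipschitz on a closed convex subset of a Hilbert space and has a minimizer within distance $R$ of a given point. A method may add a convex regularizer of its choice before each of $N$ calls to the solver. The tolerances $\epsilon_1,\dots,\epsilon_N$ are fixed in advance, and there are no duality gaps. We prove that the least expected primal error that can be guaranteed in all dimensions is exactly the root $\delta$ of
$$\sum_{j_1,\dots,j_N\ge0}(\delta-j_1\epsilon_1-\dots-j_N\epsilon_N)_+^2=G^2R^2 .$$
A proximal point method with random step sizes attains this error, and the lower bound holds already for linear programs. In this model a logarithmic number of calls entails a logarithmic loss of accuracy, and a bounded loss requires polynomially many calls. We apply the method to convex quadratic programs and support vector machines.

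**Keywords** Lagrangian duality · Approximate solutions · Primal recovery · Oracle complexity · Proximal point method

## 1 Introduction

A dual method replaces a convex problem by its Lagrangian dual, solves the dual to some tolerance $\epsilon$, and must then return to the primal variables. Scovel, Hush and Steinwart [1] developed a duality theory for approximate solutions and asked what the best way is to carry out this last step. For quadratic programs satisfying a modulus condition they obtained a primal error of order $\sqrt\epsilon$; see also [2]. This loss can often be avoided when one knows how the dual solver works, for instance through its stopping criterion [3] or its iterates [4, 5]. If the solver is a black box, one can instead call it repeatedly on regularized problems. Frostig et al. [6] do so for smooth losses, and [7] surveys the related notions of an inexact proximal step.

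The closest result that we know is due to Carmon, Jambulapati, O'Carroll and Sidford [8], who use recursive regularization (compare [9]) and interchange the names primal and dual. Let the objective be $G$-Lipschitz, with a minimizer within distance $R$ of the starting point. In the Euclidean case, their Corollary 2 reaches error $s$ with $O(\log(GR/s))$ calls, each with a tolerance of order $s/\log(GR/s)$. To our knowledge, it was not known whether either logarithm is necessary, or whether other regularizers could do better.

We answer the question of [1] for black-box methods and Lipschitz problems in Hilbert space. For every prescribed sequence of tolerances, Theorem 2.1 gives the exact dimension-free minimax expected error over all adaptive randomized methods using arbitrary convex regularizers. With a common tolerance $\epsilon\to0$, the formula has three notable consequences.

- A fixed number $N$ of calls gives an error of exact order $\epsilon^{N/(N+2)}$.
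- With $N\sim\log_2(GR/\epsilon)$ calls, the optimal error is asymptotic to $\epsilon\log_2(GR/\epsilon)$.
- An error of $c\epsilon$, with $c>1$ fixed, takes a number of calls of exact order $(GR/\epsilon)^{2/(\lceil c\rceil-1)}$. The exponent jumps at every integer.

We also give a deterministic variant, and we show that a bounded loss still requires polynomially many calls when exact evaluations of the primal objective are allowed. For strongly convex Lagrangians the optimal order with $N$ calls is $\epsilon^{N/(N+1)}$, so a square root is unavoidable for one call.

Theorem 2.1 is a counterpart, for dual solvers, of the exact bound $GR/\sqrt{N+1}$ for subgradient methods [10, 11]. The upper bound starts from the standard three-point inequality for proximal steps and is related in spirit to the last-iterate analysis in [12]. The lower bound uses a maximum over hidden orthogonal directions as in [10], random rotations as in [13], and the concentration argument from Milman's proof of Dvoretzky's theorem [14]. The new ingredients are the random step sizes and a family of hard problems that obey the same recursion. Section 2 contains the general results. In Sect. 3 we return to the quadratic programs and support vector machines of [1].

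## 2 Main Results

We begin with terminology. Let $C$ be a closed convex subset of a real Hilbert space $H$, let $x_0\in C$, and let $\Lambda$ be a nonempty set of multipliers. Consider a Lagrangian $L:C\times\Lambda\to\mathbb R$ such that each $L(\cdot,\lambda)$ is convex and lower semicontinuous. The primal problem is
$$\text{(P)}\qquad \nu:=\inf_{x\in C}f(x),\qquad f(x):=\sup_{\lambda\in\Lambda}L(x,\lambda).$$
A *regularizer* is a proper lower semicontinuous convex function $\varphi:C\to\mathbb R\cup\{\infty\}$ that is bounded below. The regularized problem has value and dual function
$$\nu(\varphi):=\inf_C\,(f+\varphi),\qquad g_\varphi(\lambda):=\inf_C\,\bigl(L(\cdot,\lambda)+\varphi\bigr).$$
Fix $G,R>0$. Unless stated otherwise, we make the following assumptions.

(A1) $f$ is finite and $G$-Lipschitz on $C$.

(A2) $f$ has a minimizer $x^*$ with $\|x^*-x_0\|\le R$.

(A3) $\sup_\Lambda g_\varphi=\nu(\varphi)$ for every regularizer $\varphi$.

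By the minimax theorem [15], (A3) holds if $\Lambda$ is compact and convex and each $L(x,\cdot)$ is concave and continuous. Following [1], we define the $\epsilon$-Kuhn–Tucker vectors by
$$\mathrm{KT}_\epsilon(\varphi):=\{\lambda\in\Lambda:\ g_\varphi(\lambda)\ge\nu(\varphi)-\epsilon\}.$$
By (A3), these are precisely the $\epsilon$-maximizers of the dual function.

For example, consider minimizing $f_0$ on $C$ subject to $f_i\le0$, $i=1,\dots,m$, with Lipschitz convex data and a Kuhn–Tucker vector of $\ell_1$ norm at most $\omega-1$. Take the usual Lagrangian and $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le\omega\}$. Then $f=f_0+\omega\max_i(f_i)_+$, where $a_+:=\max(a,0)$. The error $f(x)-\nu$ bounds both $f_0(x)-\nu$ and the largest constraint violation.

**Definition 2.1** Let $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_N)$ have positive entries. A *method with tolerances* $\boldsymbol\epsilon$ is given $H,C,x_0,\Lambda,G,R$, but not $L$. At call $t$ it chooses a regularizer $\varphi_t$. It receives some $\lambda_t\in\mathrm{KT}_{\epsilon_t}(\varphi_t)$ together with the whole function $L(\cdot,\lambda_t)$. After $N$ calls, some of which it may skip, it outputs $\hat x\in C$. Its choices may depend on earlier answers and on random numbers. A *solver* is any rule that selects admissible answers from the problem and the calls made so far.

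We place no restriction on the computation between calls. Methods are defined on all sequences of answers, and all rules are assumed measurable. For $\varphi_t$ this means that each value of its conjugate is measurable. The minimax error is
$$\mathcal E(\boldsymbol\epsilon):=\inf_{\text{methods}}\ \sup_{\text{problems, solvers}}\ \mathbb E f(\hat x)-\nu ,$$
where the supremum includes problems of every dimension.

For $a\in\mathbb R$ and $1\le t\le N$, define the following sums over nonnegative integers:
$$S_t(a):=\sum_{j_t,\dots,j_N}\Bigl(a-\sum_{i=t}^Nj_i\epsilon_i\Bigr)_+,\qquad T_t(a):=\sum_{j_t,\dots,j_N}\Bigl(a-\sum_{i=t}^Nj_i\epsilon_i\Bigr)_+^2 .$$
Put $S_{N+1}(a):=a_+$ and $T_{N+1}(a):=a_+^2$. Separating the terms with $j_t=0$ gives, for $t\le N$,
$$S_t(a)=S_t(a-\epsilon_t)+S_{t+1}(a),\qquad T_t(a)=T_t(a-\epsilon_t)+T_{t+1}(a).\tag{1}$$
The function $T_1$ is continuous and increases strictly from $0$ to $\infty$ on $[0,\infty)$. Hence there is a unique $\delta=\delta(\boldsymbol\epsilon)>0$ with
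$$T_1(\delta)=G^2R^2,\tag{2}$$
and it depends continuously on $\boldsymbol\epsilon$.

For $z\in C$ and $\sigma>0$, a *proximal call at* $(z,\sigma)$ uses the regularizer $\varphi=\|\cdot-z\|^2/(2\sigma)$. If the answer is $\lambda$, we write $z^+$ for the unique minimizer of $L(\cdot,\lambda)+\varphi$ on $C$.

**Algorithm 2.1** Start in the state $(t,a,z)=(1,\delta,x_0)$. While $t\le N$, do the following.

1. If $a\le\epsilon_t$, pass to $(t+1,a,z)$ without a call.
2. If $a>\epsilon_t$, put
$$\sigma:=\frac{S_t(a-\epsilon_t)}{G^2},\qquad\theta:=\frac{S_t(a-\epsilon_t)}{S_t(a)}\in(0,1).$$
With probability $\theta$, pass to $(t,a-\epsilon_t,z)$ without a call. Otherwise make call $t$ as a proximal call at $(z,\sigma)$ and pass to $(t+1,a,z^+)$.

When $t=N+1$, output $z$.

The variable $a$ stays positive, so there are at most $N+\delta/\min_t\epsilon_t$ transitions. We can now state the main result.

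**Theorem 2.1** *For all positive tolerances, $\mathcal E(\boldsymbol\epsilon)=\delta(\boldsymbol\epsilon)$. More precisely:*

(i) *For every problem satisfying* (A1)–(A3) *and every solver, Algorithm 2.1 satisfies $\mathbb Ef(\hat x)-\nu\le\delta(\boldsymbol\epsilon)$.*

(ii) *For every $s<\delta(\boldsymbol\epsilon)$ there is a dimension $d$ such that every method has $\mathbb Ef(\hat x)-\nu>s$ for some problem in $\mathbb R^d$ satisfying* (A1)–(A3) *and some solver. One may take $x_0=0$, $C$ a polytope in the ball of radius $2R$, and $f$ a maximum of finitely many affine functions. The assertion remains true if the method is told $\nu$.*

**Remark 2.1** Equation (2) is symmetric in the tolerances, so their order does not affect the minimax error. Algorithm 2.1 uses no function values, and its step sizes do not depend on the answers. Thus adaptive step sizes and nonquadratic regularizers give no gain in the worst case.

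**Remark 2.2** Assertion (ii) concerns the information that a solver supplies in high dimension. It makes no claim for a fixed dimension, or for methods that can inspect or alter the problem data in other ways.

The proof needs two lemmas. The first concerns the Moreau envelope
$$u(z,\tau):=\inf_{y\in C}\Bigl(f(y)+\frac{\|y-z\|^2}{2\tau}\Bigr).$$

**Lemma 2.1** *Let $\lambda$ be the answer to a proximal call at $(z,\sigma)$, with regularizer $\varphi$. Then, for all $\sigma'>0$,*
$$\sigma g_\varphi(\lambda)+\sigma'u(z^+,\sigma')\le(\sigma+\sigma')\,u(z,\sigma+\sigma').$$

*Proof* The function $\sigma L(\cdot,\lambda)+\frac12\|\cdot-z\|^2$ is $1$-strongly convex and has its minimum $\sigma g_\varphi(\lambda)$ at $z^+$. Since $f\ge L(\cdot,\lambda)$, every $y\in C$ satisfies
$$\sigma f(y)+\tfrac12\|y-z\|^2\ge\sigma g_\varphi(\lambda)+\tfrac12\|y-z^+\|^2 .$$
Add $\sigma'f(y)$ to both sides and take the infimum over $y$. □

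The second lemma shows that an arbitrary regularizer acts on unknown random directions almost as a rotation invariant one does.

**Lemma 2.2** *Let $1\le t\le n<d$ and $\rho,\eta>0$. Fix orthonormal vectors $v_1,\dots,v_{t-1}\in\mathbb R^d$, and let $\mathcal G$ be the group of orthogonal maps fixing each of them. Complete them uniformly at random to a matrix $U=(v_1,\dots,v_n)$ with orthonormal columns. Let $\varphi$ be a proper lower semicontinuous convex function with domain in $\{\|x\|\le\rho\}$.*

*Then there is a nonrandom $\mathcal G$-invariant function $\bar\varphi$ of the same kind such that, with probability at least $1-\pi_d$,*
$$\bigl|\min(\Phi\circ U^\top+\varphi)-\min(\Phi\circ U^\top+\bar\varphi)\bigr|\le\eta$$
*for all convex $1$-Lipschitz $\Phi:\mathbb R^n\to\mathbb R$. Here $\pi_d$ depends only on $d,n,\rho,\eta$, and $\pi_d\to0$ as $d\to\infty$.*

*Proof* The conjugate $\varphi^*$ is finite, convex and $\rho$-Lipschitz. So is its Haar average $\chi(p):=\int_{\mathcal G}\varphi^*(Op)\,dO$. Put $\bar\varphi:=\chi^*$. This function is $\mathcal G$-invariant and of the required kind, and $\bar\varphi^*=\chi$.

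Since $\Phi$ is finite and $1$-Lipschitz, Fenchel duality [16, Corollary 31.2.1] gives
$$\min(\Phi\circ U^\top+\varphi)=\max_{\|q\|\le1}\bigl(-\Phi^*(-q)-\varphi^*(Uq)\bigr),$$
and likewise for $\bar\varphi$. It therefore suffices to have $|\varphi^*(Uq)-\chi(Uq)|\le\eta$ for all $\|q\|\le1$.

Let $E$ be the span of $v_1,\dots,v_{t-1}$. For fixed $q$ we have $Uq=p+bw$, where $p\in E$ and $b\in[0,1]$ are fixed and $w$ is uniform on the unit sphere of $E^\perp$. Thus $\chi(Uq)$ is nonrandom and equals the mean of $\varphi^*(Uq)$.

By Lévy's inequality [17, Theorem 5.1.4], a $\rho$-Lipschitz function on the unit sphere of $\mathbb R^k$ differs from its mean by more than $\eta/2$ with probability at most $2\exp(-c_0k\eta^2/\rho^2)$, where $c_0>0$ is universal. Here $k\ge d-n$. Take a union bound over a finite $\eta/(4\rho)$-net of the unit ball of $\mathbb R^n$. The function $q\mapsto\varphi^*(Uq)-\chi(Uq)$ is $2\rho$-Lipschitz, so the bound $\eta/2$ on the net gives the bound $\eta$ on the ball. □

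*Proof of Theorem 2.1*(i) To each state we assign the potential
$$\Psi(t,a,z):=u\bigl(z,S_t(a)/G^2\bigr)+a-\frac{T_t(a)}{2S_t(a)}.$$
Inserting $x^*$ in the definition of $u$ and using (2), we obtain
$$\Psi(1,\delta,x_0)\le\nu+\frac{G^2R^2}{2S_1(\delta)}+\delta-\frac{T_1(\delta)}{2S_1(\delta)}=\nu+\delta.\tag{3}$$
By (A1), the output satisfies
$$f(y)\ge f(\hat x)-G\|y-\hat x\|\qquad\text{for all }y\in C.\tag{4}$$
Hence $u(\hat x,\tau)\ge f(\hat x)-G^2\tau/2$, and in the final state
$$\Psi(N+1,a,\hat x)=u(\hat x,a/G^2)+a/2\ge f(\hat x).\tag{5}$$

By (1), Step 1 leaves $\Psi$ unchanged. Consider Step 2. Let $\lambda$ be any admissible answer to the proximal call at $(z,\sigma)$, and put
$$\Gamma:=g_\varphi(\lambda)+a-\frac{T_t(a-\epsilon_t)}{2S_t(a-\epsilon_t)}.$$
Since $g_\varphi(\lambda)\ge u(z,\sigma)-\epsilon_t$, we have
$$\Psi(t,a-\epsilon_t,z)\le\Gamma.\tag{6}$$
Now apply Lemma 2.1 with $\sigma':=S_{t+1}(a)/G^2$. By (1), $\sigma+\sigma'=S_t(a)/G^2$ and $\theta=\sigma/(\sigma+\sigma')$. Therefore
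$$\begin{aligned}\theta\Gamma+(1-\theta)\Psi(t+1,a,z^+)&\le u(z,\sigma+\sigma')+a-\frac{T_t(a-\epsilon_t)+T_{t+1}(a)}{2S_t(a)}\\&=\Psi(t,a,z).\end{aligned}\tag{7}$$
By (6) and (7), the potential is a supermartingale. The number of transitions is bounded, so (3) and (5) give $\mathbb Ef(\hat x)\le\nu+\delta$. □

Note that the Lipschitz condition was used only through (4).

*Proof of Theorem 2.1*(ii) After rescaling $x$, we may assume $G=1$. Choose $\eta>0$ so small that the numbers $\hat\epsilon_t:=\epsilon_t-4\eta$ are positive. In this proof, $T_t$ and $\hat\delta:=\delta(\hat{\boldsymbol\epsilon})$ refer to these smaller tolerances. Put $n:=N+1$ and $\hat\epsilon_n:=0$.

*The problems.* For $1\le t\le n$, define
$$r_t(a):=\begin{cases}\sqrt{T_t(a-\hat\epsilon_t)},&a\ge\hat\epsilon_t,\\ a-\hat\epsilon_t,&a<\hat\epsilon_t.\end{cases}$$
The function $\sqrt{T_t(a)}$ is convex, being a Euclidean norm of nonnegative convex functions, and it equals $a$ for small $a\ge0$. Thus $r_t$ is convex and all its slopes are at least $1$. Its inverse $\alpha_t:\mathbb R\to\mathbb R$ is therefore increasing, concave and $1$-Lipschitz, with $\alpha_t(0)=\hat\epsilon_t$.

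By (1), $r_i(a)_+^2=T_i(a)-T_{i+1}(a)$ for $i\le N$, while $r_n(a)_+^2=T_n(a)$. Summation gives
$$\sum_{i=t}^nr_i(a)_+^2=T_t(a),\qquad\text{and hence}\qquad\sum_{i=t}^nr_i(a-\hat\epsilon_t)_+^2=r_t(a)_+^2 .\tag{8}$$

Let $h_i$ be a minimum of finitely many supporting lines of $\alpha_i$, chosen so that $\alpha_i\le h_i\le\alpha_i+\eta$ on $[-2R,2R]$. Let $C\subset\mathbb R^d$ be a polytope lying between the balls of radii $R$ and $2R$ about $x_0=0$. For $U=(v_1,\dots,v_n)$ with orthonormal columns, put
$$\Phi_t(\xi):=-\min\{\hat\delta,\alpha_1(\xi_1),\dots,\alpha_t(\xi_t)\},\qquad \xi\in\mathbb R^n,$$
$$F_t(x):=-\min\{\hat\delta,h_1(\langle v_1,x\rangle),\dots,h_t(\langle v_t,x\rangle)\},\qquad x\in C.$$
These functions are convex and $1$-Lipschitz, and
$$F_t\le\Phi_t\circ U^\top\le F_t+\eta\quad\text{on }C.\tag{9}$$

Our objective is $f:=F_n$. By (8), the point $x^*:=\sum_ir_i(\hat\delta)_+v_i$ has norm $R$. It satisfies $f(x^*)=-\hat\delta$, and $f\ge-\hat\delta$ everywhere. Thus $\nu=-\hat\delta$ for every $U$.

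The function $f$ is a maximum of finitely many affine pieces. Let $\Lambda$ be the simplex of probability vectors on these pieces, and let $L(\cdot,\lambda)$ be the corresponding average. Then (A1)–(A3) hold, and nothing given to the method in advance depends on $U$.

*The solver.* Let $\Lambda_t$ be the face of $\Lambda$ that uses only the pieces of $F_t$. Choose a finite ordered set $\Lambda_t'\subset\Lambda_t$, independent of $U$, such that each $L(\cdot,\lambda)$ with $\lambda\in\Lambda_t$ is within $\eta$ on $C$ of some $L(\cdot,\lambda')$ with $\lambda'\in\Lambda_t'$.

The *intended answer* to a regularizer $\varphi$ at call $t$ is the first maximizer $\lambda$ of $g_\varphi$ on $\Lambda_t'$. Both $\lambda$ and $L(\cdot,\lambda)$ depend only on $\varphi$ and $v_1,\dots,v_t$. The minimax theorem on $\Lambda_t$ gives
$$g_\varphi(\lambda)\ge\min(F_t+\varphi)-\eta.\tag{10}$$
The solver returns the intended answer whenever it is admissible. Otherwise it returns the first maximizer on $\Lambda_n'$, which is admissible by (10) with $t=n$.

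*Invariant regularizers.* Fix $t\le N$, and let $\bar\varphi$ be an invariant function as in Lemma 2.2. We claim that
$$\min(\Phi_n\circ U^\top+\bar\varphi)\le\min(\Phi_t\circ U^\top+\bar\varphi)+\hat\epsilon_t.\tag{11}$$
Write an arbitrary point as $x=p+w$, with $p$ in the span $E$ of $v_1,\dots,v_{t-1}$ and $w\in E^\perp$. Put
$$a:=\alpha_t(\|w\|),\qquad w':=\sum_{i=t}^nr_i(a-\hat\epsilon_t)_+v_i .$$
By (8), $\|w'\|\le\|w\|$. So $w'$ is a convex combination of two vectors of $E^\perp$ of norm $\|w\|$. Invariance and convexity then give $\bar\varphi(p+w')\le\bar\varphi(x)$.

The points $x$ and $p+w'$ have the same coordinates along $v_1,\dots,v_{t-1}$. For $i\ge t$ we have
$$\alpha_i(\langle v_i,p+w'\rangle)\ge a-\hat\epsilon_t\ge\alpha_t(\langle v_t,x\rangle)-\hat\epsilon_t .$$
Hence $\Phi_n(U^\top(p+w'))\le\Phi_t(U^\top x)+\hat\epsilon_t$, which proves (11).

*Arbitrary methods.* Choose $U$ uniformly at random, independently of the random numbers of the method, and condition on those numbers. Consider the *ideal run*, in which the method always receives the intended answers, whether admissible or not. In this run $\varphi=\varphi_t$ depends only on $v_1,\dots,v_{t-1}$.

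Extend $\varphi$ by $\infty$ outside $C$ and apply Lemma 2.2 conditionally on these vectors, with $\rho=2R$. By (9)–(11), with probability at least $1-\pi_d$ the intended answer $\lambda$ satisfies
$$\begin{aligned}\nu(\varphi)&\le\min(\Phi_n\circ U^\top+\bar\varphi)+\eta\\&\le\min(\Phi_t\circ U^\top+\bar\varphi)+\hat\epsilon_t+\eta\\&\le\min(F_t+\varphi)+\hat\epsilon_t+3\eta\\&\le g_\varphi(\lambda)+\hat\epsilon_t+4\eta=g_\varphi(\lambda)+\epsilon_t .\end{aligned}$$
Thus, with probability at least $1-N\pi_d$, all intended answers are admissible. On this event the actual run coincides with the ideal one.

The output $\hat x$ of the ideal run depends only on $v_1,\dots,v_N$. Consequently,
$$\mathbb E\langle v_n,\hat x\rangle^2\le\frac{4R^2}{d-N}.\tag{12}$$
If $|\langle v_n,\hat x\rangle|\le\eta$, then
$$f(\hat x)-\nu\ge\hat\delta-h_n(\langle v_n,\hat x\rangle)\ge\hat\delta-2\eta .$$
So the actual run has error at least $\hat\delta-2\eta$ with probability tending to $1$ as $d\to\infty$, uniformly over all methods. The error is never negative. Choosing first $\eta$ small and then $d$ large makes its expectation exceed $s$. Since this expectation is an average over $U$, it exceeds $s$ for some fixed $U$. □

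When all tolerances equal $\epsilon$, we write $\delta_N$ for $\delta(\boldsymbol\epsilon)$, with $\delta_0=GR$. For $N\ge1$, equation (2) becomes
$$\sum_{k\ge0}\binom{N+k-1}{k}(\delta_N-k\epsilon)_+^2=G^2R^2.\tag{13}$$
The following corollary describes the trade-off between calls and accuracy. Logarithms without a subscript are natural.

**Corollary 2.1** *Let $0<\epsilon<GR$ and $\ell:=\log(GR/\epsilon)$. In* (ii)–(iv), *let $\epsilon\to0$ with $G$ and $R$ fixed.*

(i) *For every $N$ we have $\Delta-N\epsilon\le\delta_N\le\Delta$, where*
$$\Delta:=\bigl(\tfrac12(N+2)!\,G^2R^2\epsilon^N\bigr)^{1/(N+2)}.$$

(ii) *If $N/\ell\to\alpha\in(0,\infty)$, then $\delta_N\sim\beta\epsilon\ell$, where $\beta>0$ solves*
$$(\alpha+\beta)\log(\alpha+\beta)-\alpha\log\alpha-\beta\log\beta=2 .$$
*In particular, $N\sim\log_2(GR/\epsilon)$ gives $\delta_N\sim\epsilon\log_2(GR/\epsilon)$.*

(iii) *If $N/\ell\to\infty$ and $\log N=o(\ell)$, then $\delta_N\sim2\epsilon\ell/\log(N/\ell)$.*

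(iv) *We always have $\delta_N>\epsilon$. For fixed $c>1$ and $k:=\lceil c\rceil-1$, the least $N$ with $\delta_N\le c\epsilon$ satisfies*
$$N\sim(k!)^{1/k}\Bigl(\frac{GR}{(c-k)\epsilon}\Bigr)^{2/k}.$$

*Proof* For $a\ge0$, put
$$I(a):=\int_{\mathbb R_+^N}\Bigl(a-\epsilon\sum_iy_i\Bigr)_+^2dy=\frac{2a^{N+2}}{(N+2)!\,\epsilon^N}.$$
Comparison on unit cubes gives $I(a)\le T_1(a)\le I(a+N\epsilon)$, which proves (i).

Since $T_1(\epsilon)=\epsilon^2<G^2R^2$, we have $\delta_N>\epsilon$. Moreover, $\delta_N\le c\epsilon$ holds exactly when
$$\sum_{i=0}^k\binom{N+i-1}{i}(c-i)^2\ge(GR/\epsilon)^2 .$$
The left side is an increasing polynomial in $N$ with leading term $(c-k)^2N^k/k!$. This proves (iv).

For (ii) and (iii), put $J:=\lceil\delta_N/\epsilon\rceil-1\ge1$. Summing the binomial coefficients in (13) gives
$$\binom{N+J-1}{J-1}\le e^{2\ell}\le(J+1)^2\binom{N+J}{J},$$
and therefore
$$2\ell-2\log(J+1)\le\log\binom{N+J}{J}\le2\ell+\log(N+1).$$
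The middle term is at least $N\log(1+J/N)$ and at least $J\log(1+N/J)$. Hence $J=O(\ell)$ in case (ii). In case (iii), the first bound gives $J/N\to0$, and the second then gives $J=o(\ell)$. In both cases $\log\binom{N+J}{J}\sim2\ell$.

Assertion (ii) now follows from Stirling's formula, because the left side of its equation increases strictly from $0$ to $\infty$ with $\beta$. In case (iii), put $y:=N/J\to\infty$. Then $J\log y\sim2\ell$, so $y/\log y\sim N/(2\ell)$ and $\log y\sim\log(N/\ell)$. Thus $J\sim2\ell/\log(N/\ell)\to\infty$, and $\delta_N\sim J\epsilon$. □

Unequal tolerances do not remove the logarithmic overhead. Suppose that a call with tolerance $\epsilon$ costs $\epsilon^{-p}$.

**Corollary 2.2** *Let $p>0$ and $0<s\le GR/2$. The infimum of $\sum_t\epsilon_t^{-p}$ over all $N$ and all prescribed tolerances with $\mathcal E(\boldsymbol\epsilon)\le s$ equals*
$$s^{-p}\log^{1+p}(GR/s)$$
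*up to positive factors depending only on $p$.*

**Remark 2.3** The upper bound is that of [8, Corollary 2], so that reduction has optimal order in this cost model. As observed in [8], the overhead can disappear if strongly regularized problems are cheaper to solve.

*Proof of Corollary 2.2* Put $\ell:=\log(GR/s)$. If $\delta(\boldsymbol\epsilon)\le s$, then
$$e^{2\ell}\le\frac{T_1(s)}{s^2}\le\sum_{j_1,\dots,j_N}\exp\Bigl(\ell-\frac\ell s\sum_tj_t\epsilon_t\Bigr)=e^\ell\prod_t\bigl(1-e^{-\ell\epsilon_t/s}\bigr)^{-1}.$$
There is a constant $c_p$ with $-\log(1-e^{-y})\le c_py^{-p}$ for all $y>0$. Taking logarithms gives $\ell\le c_p\sum_t(\ell\epsilon_t/s)^{-p}$, which is the lower bound.

For the upper bound, take $N=\lceil2\log_2(2GR/s)\rceil$ and $\epsilon_t=s/(2N)$. The terms with all $j_t\in\{0,1\}$ already give $T_1(s)\ge2^Ns^2/4\ge G^2R^2$. □

We next show that the random choices can be replaced by additional calls.

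**Theorem 2.2** *Let a number $\bar\nu\ge\nu$ be given. There is a deterministic method that makes at most $N+\lceil\delta_N/\epsilon\rceil-1$ proximal calls with tolerance $\epsilon$ and guarantees $f(\hat x)\le\bar\nu+\delta_N$.*

**Remark 2.4** If $\nu$ is known, randomization therefore saves fewer than $c$ calls at the error level $c\epsilon$. If $\nu$ is unknown, one more call with $\varphi=0$ supplies $\bar\nu:=g_0(\lambda)+\epsilon\in[\nu,\nu+\epsilon]$.

*Proof of Theorem 2.2* In Step 2 of Algorithm 2.1, always make the call and compute $\Gamma$. If $\Gamma\le\bar\nu+\delta_N$, pass to $(t,a-\epsilon,z)$. Otherwise pass to $(t+1,a,z^+)$.

The inequality $\Psi\le\bar\nu+\delta_N$ holds initially by (3). It is preserved by (6) in the first case and by (7) in the second. Hence (5) gives the error bound. The first case occurs at most $\lceil\delta_N/\epsilon\rceil-1$ times and the second at most $N$ times. □

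Most of the lower bound survives exact access to the primal objective. A *primal call* at $x\in C$ returns a multiplier $\lambda$ with $L(x,\lambda)=f(x)$, together with $L(\cdot,\lambda)$. For a maximum of affine functions, it supplies the exact value and a subgradient.

**Theorem 2.3** *Let a method make $N$ calls, each of which may be a primal call or a call to the solver with tolerance $\epsilon$. Then its worst-case expected error, over the problems of the form in Theorem* 2.1(ii) *in all dimensions, is at least $\delta_{N+1}-\epsilon$.*

**Remark 2.5** By Corollary 2.1(iv), an error of $c\epsilon$ with $c>0$ fixed still takes at least a constant times $(GR/\epsilon)^{2/\lceil c\rceil}$ calls as $\epsilon\to0$. By (13), an error $s\le\epsilon$ requires
$$N+1\ge\frac{G^2R^2-4\epsilon^2}{s^2}.$$
Apart from the term $4\epsilon^2$, this is what the subgradient method needs with no dual solver at all.

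*Proof of Theorem 2.3* Repeat the construction in the proof of Theorem 2.1(ii) with the $N+1$ tolerances
$$\hat\epsilon_t:=\epsilon-4\eta(N+2-t),\qquad t=1,\dots,N+1 .$$
Keep only the $n=N+1$ functions $\alpha_1,\dots,\alpha_{N+1}$, omitting $\alpha_{N+2}$. The identities (8) become inequalities $\le$, so the vectors $x^*$ and $w'$ can only become shorter. Calls to the solver are therefore handled as before.

If call $t$ is a primal call at $x$, the intended answer is the first vertex of $\Lambda_t$ maximizing $L(x,\cdot)$. If it is not admissible, the first maximizing vertex of $\Lambda$ is returned. In the ideal run, $x$ depends only on $v_1,\dots,v_{t-1}$. As in (12), we have $|\langle v_i,x\rangle|\le\eta$ for all $i\ge t$ with probability tending to $1$. In that case, for $i>t$,
$$h_t(\langle v_t,x\rangle)\le\hat\epsilon_t+2\eta<\hat\epsilon_i-\eta\le h_i(\langle v_i,x\rangle).$$
Thus $f(x)=F_t(x)$, and the intended answer is admissible.

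Finally, $|\langle v_n,\hat x\rangle|\le\eta$ implies
$$f(\hat x)-\nu\ge\hat\delta-\hat\epsilon_n-2\eta\ge\hat\delta-\epsilon .$$
Let $d\to\infty$ and then $\eta\to0$. □

The square root in [1] arises under strong convexity, where the first call can supply the radius $R$.

**Corollary 2.3** *Replace* (A2) *by the assumption that every $L(\cdot,\lambda)$ is $\mu$-strongly convex, with $\mu>0$ known. Consider $N\ge1$ calls with tolerance $\epsilon$, and put*
$$D:=\bigl((N+1)!\,G^2\epsilon^N/\mu\bigr)^{1/(N+1)}.$$

(i) *There is a method whose expected error is at most $\delta_{N-1}$, computed with $R=\sqrt{2\epsilon/\mu}$. This number is at most $D$.*

(ii) *For fixed $N,G,\mu$ and $\epsilon\to0$, the dimension-free minimax error is at least $\bigl(\frac{N+1}{N+2}-o(1)\bigr)D$.*

*Proof* Make the first call with $\varphi=0$, and let $x_0$ minimize $L(\cdot,\lambda)$. The minimizer $x^*$ of $f$ satisfies
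$$\nu\ge L(x^*,\lambda)\ge\nu-\epsilon+\tfrac\mu2\|x^*-x_0\|^2 .$$
Thus (A2) holds with $R=\sqrt{2\epsilon/\mu}$. Apply Theorem 2.1(i) and Corollary 2.1(i) to the remaining $N-1$ calls. This proves (i).

For (ii), put $R^2:=2D/((N+2)\mu)$ and $G':=G-2\mu R=(1-o(1))G$. Take the problems of Theorem 2.1(ii) with constants $G'$ and $R$, and add $\frac\mu2\|x\|^2$ to their Lagrangians. The new objectives are $G$-Lipschitz on $C$.

A call with $\varphi$ to a new problem is a call with $\varphi+\frac\mu2\|\cdot\|^2$ to the old one. The new error at any point is at least the old error minus $\mu R^2/2$. By Theorem 2.1(ii) and Corollary 2.1(i), the minimax error is therefore at least
$$(G'/G)^{2/(N+2)}D-N\epsilon-\frac D{N+2}.$$
Since $\epsilon=o(D)$, the assertion follows. □

## 3 Applications

Algorithm 2.1 adds only quadratic terms to the objective, so a solver for duals of quadratic programs can answer all its calls. We use this to improve the bound of order $\sqrt\epsilon$ in [1, Theorem 3.1], at the price of further calls.

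Let $\mathcal H$ be a Hilbert space and consider
$$\min_{x\in\mathcal H,\ Ax\le b}\ \tfrac12\langle Qx,x\rangle+\langle q,x\rangle.\tag{14}$$
Here $A:\mathcal H\to\mathbb R^m$ is linear and continuous, and $Q$ is continuous, self-adjoint and nonnegative. Put $Z:=\mathrm{Ker}(Q)$ and $Y:=Z^\perp$, and assume that $Q$ has a continuous inverse $Q^{-1}$ on $Y$. The dual feasible set is
$$\Lambda:=\{\lambda\ge0:\ A^\top\lambda+q\in Y\}.$$
Give $Z$ a norm $\|\cdot\|_Z$, and put
$$\|q\|_{Z^*}:=\sup_{z\in Z,\ \|z\|_Z\le1}\langle q,z\rangle,\qquad\|A\|_Y:=\sup_{y\in Y,\ \|y\|\le1}\|Ay\|_\infty .$$

**Definition 3.1** ([1]) The operator $A$ has *modulus* $\kappa$ on $Z$ if each $w\in\mathbb R^m$ admits a $z\in Z$ with $Az\le w$ and $\|z\|_Z\le\kappa\|w\|_\infty$.

By a *modification* of (14) we mean a program with the same constraints in which $Q$ is multiplied by a positive number and an element of $Y$ is added to $q$. All modifications have the dual feasible set $\Lambda$.

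**Theorem 3.1** *Suppose that $\Lambda\ne\emptyset$, that $A$ has modulus $\kappa$ on $Z$, and that $M\in(0,\infty)$ satisfies*
$$M\ge\kappa\,\|q\|_{Z^*}\|A\|_Y\|Q^{-1}\|^{1/2}.$$
*Let $N\ge1$, $\epsilon>0$ and $\epsilon_0\ge0$. There is a randomized method that uses $\epsilon$-maximizers of the duals of at most $N$ modifications of* (14), *solves one linear program to accuracy $\epsilon_0$, and returns a feasible point of* (14). *Its expected error is at most $\delta_{N-1}+\epsilon_0$, where $\delta_{N-1}$ is computed with $GR=M\sqrt{8\epsilon}$. In particular, the expected error is at most*
$$\bigl(4(N+1)!\,M^2\epsilon^N\bigr)^{1/(N+1)}+\epsilon_0 .$$
*If $M$ is fixed, $\epsilon\to0$ and $N\sim\log_2(M/\sqrt\epsilon)$, it is at most $(1+o(1))\,\epsilon\log_2(M/\sqrt\epsilon)+\epsilon_0$.*

*Proof* Take $H=C=Y$ with the inner product $\langle y,y'\rangle_Q:=\langle Qy,y'\rangle$, and put
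$$L(y,\lambda):=\tfrac12\|y\|_Q^2+\langle q,y\rangle+\langle\lambda,Ay-b\rangle .$$
Apply the modulus condition to $w=(-1,\dots,-1)$. The resulting $z$ shows that every $\lambda\in\Lambda$ satisfies
$$\|\lambda\|_1\le-\langle\lambda,Az\rangle=\langle q,z\rangle\le\kappa\|q\|_{Z^*}.\tag{15}$$
Thus $\Lambda$ is compact and convex, and (A3) holds.

For $y\in Y$, consider the linear program
$$\min\{\langle q,z\rangle:\ z\in Z,\ Az\le b-Ay\}.\tag{16}$$
It is feasible by the modulus condition. Since $\Lambda\ne\emptyset$, its objective depends only on $Az\in\mathbb R^m$. Finite-dimensional linear programming duality shows that its value is $\max_{\lambda\in\Lambda}\langle\lambda,Ay-b\rangle$. Hence $f(y)$ is the least objective value among the feasible points of (14) with $Y$-component $y$.

Run the method of Corollary 2.3(i) with $\mu=1$ and $G=2M$. Up to an additive constant, each of its dual functions is that of a modification of (14). Although $f$ is not globally Lipschitz, it suffices to verify (4) at the output $\hat y$.

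Define $c,s_\lambda\in Y$ by $\langle c,y\rangle_Q=-\langle q,y\rangle$ and $\langle s_\lambda,y\rangle_Q=\langle\lambda,Ay\rangle$ for all $y\in Y$. The gradient of $L(\cdot,\lambda)$ at $y$ is $y-c+s_\lambda$, and (15) gives $\|s_\lambda\|_Q\le M$. The first call produces the point $c-s_\lambda$. A proximal call at $(y,\sigma)$ produces
$$y^+=\frac{y+\sigma(c-s_\lambda)}{1+\sigma}.$$
By induction, $\|\hat y-c\|_Q\le M$. If $\lambda$ maximizes $L(\hat y,\cdot)$, then $\hat y-c+s_\lambda$ is a subgradient of $f$ at $\hat y$ of norm at most $2M$. This proves (4).

Finally, let $\hat z$ be a feasible $\epsilon_0$-minimizer of (16) for $y=\hat y$, and return $\hat y+\hat z$. The stated bounds follow from Corollaries 2.3(i) and 2.1(ii). □

**Example 3.1** (Support Vector Machines) Let $z_1,\dots,z_n$ be feature vectors of norm at most $\varrho$, with labels $y_i\in\{-1,1\}$ and weights $u_i\ge0$ summing to $1$. For $\gamma>0$, consider
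$$\min_{\psi,\ \beta\in\mathbb R}\ \gamma\|\psi\|^2+\sum_{i=1}^nu_i\bigl(1-y_i(\langle\psi,z_i\rangle+\beta)\bigr)_+ .$$
With slack variables this has the form (14). The calculations in [1, Example 3.1] give $\kappa=\|q\|_{Z^*}=1$, $\|A\|_Y\le\varrho$ and $\|Q^{-1}\|=1/(2\gamma)$. We may therefore take $M=\varrho/\sqrt{2\gamma}$.

The duals of the modifications have the usual box and equality constraints and the same kernel matrix up to a positive factor. Only their linear terms are new. The linear program (16) reduces to a one-dimensional search for the offset $\beta$. If that search is exact, $N$ calls give an expected primal error of at most
$$\Bigl(\frac{2(N+1)!\,\varrho^2\epsilon^N}{\gamma}\Bigr)^{1/(N+1)}.$$
This is $2\varrho\sqrt{\epsilon/\gamma}$ for one call and $(12\varrho^2\epsilon^2/\gamma)^{1/3}$ for two. These are upper bounds only. The lower bounds of Sect. 2 concern general problems and do not restrict methods that use the training data directly.

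## References

1. Scovel, C., Hush, D., Steinwart, I.: Approximate duality. J. Optim. Theory Appl. **135**, 429–443 (2007)
2. Hush, D., Kelly, P., Scovel, C., Steinwart, I.: QP algorithms with guaranteed accuracy and run time for support vector machines. J. Mach. Learn. Res. **7**, 733–769 (2006)
3. List, N., Hush, D., Scovel, C., Steinwart, I.: Gaps in support vector optimization. In: Conference on Learning Theory, pp. 336–348 (2007)
4. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. **35**, 52–78 (2010)
5. Shalev-Shwartz, S., Zhang, T.: Stochastic dual coordinate ascent methods for regularized loss minimization. J. Mach. Learn. Res. **14**, 567–599 (2013)
6. Frostig, R., Ge, R., Kakade, S.M., Sidford, A.: Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization. In: International Conference on Machine Learning (2015). arXiv:1506.07512
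7. Barré, M., Taylor, A.B., Bach, F.: Principled analyses and design of first-order methods with inexact proximal operators. arXiv:2006.06041 (2020)
8. Carmon, Y., Jambulapati, A., O'Carroll, L., Sidford, A.: Extracting dual solutions via primal optimizers. arXiv:2412.02949 (2024)
9. Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. In: Advances in Neural Information Processing Systems 31 (2018)
10. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
11. Drori, Y., Teboulle, M.: An optimal variant of Kelley's cutting-plane method. Math. Program. **160**, 321–351 (2016)
12. Zamani, M., Glineur, F.: Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134 (2023)
13. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
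14. Milman, V.D., Schechtman, G.: Asymptotic Theory of Finite Dimensional Normed Spaces. Springer, Berlin (1986)
15. Sion, M.: On general minimax theorems. Pac. J. Math. **8**, 171–176 (1958)
16. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
17. Vershynin, R.: High-Dimensional Probability. Cambridge University Press, Cambridge (2018)
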